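# A Short Proof of the Power Enhancement Theorem for Panel Granger Causality Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the size and power guarantees of Gu and Yu (2026) for their power-enhanced panel Granger causality test (PE-PGCT). One Gaussian integral and the triangle inequality handle the null and the alternatives together, with no distributional approximation. The original proof uses a bound on sample covariance matrices that does not follow from its stated assumptions, and we show by a counterexample that the theorem is false as printed. We therefore assume a much weaker form of that bound. We recover all the conclusions, including the detection constant 2, relax $\log N=o(T^{1/7})$ to $\log N=o(T)$, and allow arbitrary dependence across units.

## 1. Introduction

A series Granger-causes another when its past helps to predict the other (Granger, 1969). In a panel of $N$ units observed over $T$ periods, the standard tests of non-causality either average unit-level Wald statistics (Dumitrescu & Hurlin, 2012) or pool the coefficient estimates (Juodis et al., 2021). Both can miss an effect confined to a few units.

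Following the power enhancement principle of Fan et al. (2015), Gu and Yu (2026), hereafter GY, add a thresholded maximum of the Wald statistics to such a test. Their main result is that this term vanishes under the null and diverges under sparse alternatives (GY Theorem 3.8). The enhanced test therefore keeps its size and gains power (GY Theorems 3.9 and 3.10).

Their proof, the only one we know, compares the law of the maximum with that of a maximum of $\chi^2$ variables. It uses a high-dimensional central limit theorem, anti-concentration, matrix concentration, nets and the Hanson–Wright inequality. A separate noncentral $\chi^2$ approximation treats the alternatives.

In this work, we treat the square root of a Wald statistic as the length of a vector, signal plus projected noise. The noise has length $O_p(\sqrt{\log N})$ uniformly over the units, which is negligible against the square root of the threshold. Size and power then both follow from the triangle inequality. The only probabilistic estimates we quote for this argument are two textbook facts about scalar sub-Gaussian variables.

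**A necessary correction.** GY's equation (S.22) asserts that all $N$ sample covariance matrices concentrate simultaneously. It is obtained from a Bernstein inequality that their assumptions of stationarity and ergodicity do not justify. No other argument can fill this gap: Proposition 3.10 gives a panel that satisfies all their assumptions and on which the test rejects a true null with probability tending to one. We prove the theorem under a rank condition implied by (S.22), so our result covers every panel for which that step is valid.

**Earlier work.** Fan et al. (2015) deduce power enhancement from a uniform bound on the estimation noise. Their general theorem takes that bound as an assumption and requires signals of twice the threshold. Bounding the projected noise in stochastic regression goes back to Lai and Wei (1982). Our Gaussian integral is the method of mixtures (Robbins & Siegmund, 1970; de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), and we remove its ridge term as in Sarkar and Rakhlin (2019). These tools are not new. Our contributions are the reduction of GY's theorem to them and the counterexample.

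## 2. Methods

### 2.1. Model Setup

For a fixed lag order $K$, the model is

$$y_{i,t}=\alpha_i+\sum_{j=1}^K\gamma_{ij}y_{i,t-j}+\sum_{j=1}^K\beta_{ij}x_{i,t-j}+\epsilon_{i,t},\qquad i\in[N],\ t\in[T].\tag{1}$$

The null hypothesis $H_0$ is that $\beta_i=(\beta_{i1},\dots,\beta_{iK})^\top$ is zero for every $i$.

Let $z_{i,t}=(y_{i,t-1},\dots,y_{i,t-K},x_{i,t-1},\dots,x_{i,t-K})^\top$, with sample mean $\bar z_i$ and sample covariance

$$Q_i=\frac1T\sum_{t=1}^T(z_{i,t}-\bar z_i)(z_{i,t}-\bar z_i)^\top.$$

Put $d=2K+1$. Let $D_i$ be the $T\times d$ matrix with rows $w_{i,t}^\top=(1,z_{i,t}^\top)$, and let $\Pi_i$ be the orthogonal projection onto its column space. Write $\epsilon_i=(\epsilon_{i,1},\dots,\epsilon_{i,T})^\top$.

**Notation.** Limits are taken along any sequence with $N,T\to\infty$. The coefficients and the law of the panel may change along the sequence. Constants do not depend on $i,t,N,T$. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order.

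### 2.2. Power Enhancement (PE)

Let $\hat\beta_i$ be the least-squares estimator in (1), and let $\hat\sigma_i^2$ be the residual sum of squares divided by $T-d$. With $R=[0_{K\times K},I_K]$, the Wald statistics are

$$W_i=T\hat\beta_i^\top(\hat\sigma_i^2RQ_i^{-1}R^\top)^{-1}\hat\beta_i,\qquad M_{Wald}=\max_{i\in[N]}W_i.$$

Let $T_{pivotal}$ be a baseline statistic with a fixed critical value $q$ satisfying $\mathbb P_{H_0}(T_{pivotal}\ge q)\to\alpha$. GY define

$$\delta_{N,T}=\big(K+2\sqrt{K\log N}+2\log N\big)\max\{1.5,\log\log T\},$$

$$J_{PE}=\sqrt N\,M_{Wald}\,\mathbf 1\{M_{Wald}>\delta_{N,T}\},\qquad T_{PE}=T_{pivotal}+J_{PE},$$

and reject when $T_{PE}\ge q$. We use only one property of the threshold:

$$\delta_{N,T}/\ell\to2,\qquad\text{where }\ell=\log N\cdot\log\log T.\tag{2}$$

Let $\sigma_i^2=\mathbb E\epsilon_{i,t}^2$. As in GY's Appendix A.4, signal strength is measured by

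$$\Sigma_i=\sigma_i^2RQ_i^{-1}R^\top,\qquad\lambda_i=T\beta_i^\top\Sigma_i^{-1}\beta_i,\qquad\Lambda=\max_{i\in[N]}\lambda_i.$$

Their sparse alternatives form the set $\Theta_\beta=\{\beta:\Lambda>\eta\ell\}$, for a fixed $\eta>2$. This set depends on the sample through $Q_i$, and Remark 3.8 treats its population version. If a required inverse does not exist, we set the corresponding $W_i$ or $\lambda_i$ to zero.

## 3. Theoretical Properties

We state the results here and prove them in the appendices.

**Assumption 3.1.** Let $\mathcal F_{i,t}=\sigma(y_{i,s},x_{i,s}:s\le t)$. Each $\epsilon_{i,t}$ is independent of $\mathcal F_{i,t-1}$, has mean zero and variance $\sigma_i^2\ge c>0$, and satisfies $\mathbb E\exp(\epsilon_{i,t}^2/K_\epsilon^2)\le2$ for a constant $K_\epsilon$.

**Assumption 3.2.** $\mathbb E\|z_{i,t}\|^2\le C$ for all $i,t$.

**Assumption 3.3** (Rank condition)**.** For some constant $A>0$,

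$$\mathbb P\Big(\min_{i\in[N]}\det Q_i\ge N^{-A}\Big)\to1.$$

Assumption 3.1 is GY's Assumption 3.1. Assumption 3.2 follows from the sub-Gaussian bound in their Assumption 3.4.

Assumption 3.3 replaces their (S.22). That equation gives $\max_i\|Q_i-\widetilde Q_i\|_{op}=o_p(1)$ when $\log N=o(T)$, where $\widetilde Q_i=\operatorname{Cov}(z_{i,t})\succeq cI$. It therefore bounds all the determinants below by a constant. We allow them to decay like any fixed power of $N$. We do not assume stationarity, ergodicity or independence across units.

**Proposition 3.4.** *Suppose Assumptions 3.1–3.3 hold and $\log N=o(T)$. Under the null and under any alternative,*

$$\sqrt{M_{Wald}}=(1+o_p(1))\sqrt\Lambda+O_p\big(\sqrt{\log N}\big).\tag{3}$$

The next three theorems follow from this expansion. They correspond to GY Theorems 3.8, 3.9 and 3.10.

**Theorem 3.5** (The PE component)**.** *Under the conditions of Proposition 3.4:*

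*(i) $J_{PE}\ge0$.*

*(ii) $\mathbb P_{H_0}(J_{PE}=0)\to1$.*

*(iii) For fixed $\eta>2$, $\mathbb P(\Lambda>\eta\ell,\ J_{PE}\le\sqrt N\delta_{N,T})\to0$. In particular, if $\beta\in\Theta_\beta$ with probability tending to one, then $J_{PE}\to\infty$ in probability.*

*(iv) For fixed $0\le\eta<2$, $\mathbb P(\Lambda\le\eta\ell,\ J_{PE}>0)\to0$.*

Part (iv) is additional to GY. It shows that the constant 2 is exact for this statistic.

**Theorem 3.6** (Null distribution)**.** *Under the conditions of Proposition 3.4,*

$$\sup_{B\ \mathrm{Borel}}\big|\mathbb P_{H_0}(T_{PE}\in B)-\mathbb P_{H_0}(T_{pivotal}\in B)\big|\to0.$$

**Theorem 3.7** (Size and power)**.** *Under the conditions of Proposition 3.4:*

*(i) $\mathbb P_{H_0}(T_{PE}\ge q)\to\alpha$.*

*(ii) $\mathbb P_\beta(T_{PE}\ge q)\ge\mathbb P_\beta(T_{pivotal}\ge q)$ for every $\beta$.*

*(iii) If $\beta\in\Theta_\beta$ with probability tending to one, and the negative part of $T_{pivotal}$ is $O_p(\sqrt N)$, then $\mathbb P_\beta(T_{PE}\ge q)\to1$.*

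Both baselines recommended by GY are nonnegative, so they meet the condition in (iii). Some lower bound is implicit in their proof and is needed for a general baseline. Indeed, if $T_0$ has asymptotic size $\alpha$, then so does $T_0-J_{PE}$, whose enhancement is just $T_0$.

*Remark* 3.8 (Population signal strength). Suppose $\Theta_\beta$ is defined with $\widetilde Q_i\succeq cI$ in place of $Q_i$. Let $\beta$ belong to it, and let $i_*$ be a unit attaining the maximum. The power conclusions then hold provided $\|Q_{i_*}-\widetilde Q_{i_*}\|_{op}=o_p(1)$, which is the consequence of (S.22) for one unit. To see this, choose $\kappa<1$ with $\kappa\eta>2$. With probability tending to one, $Q_{i_*}\succeq\kappa\widetilde Q_{i_*}$. Inversion reverses the order, so $(RQ_{i_*}^{-1}R^\top)^{-1}\succeq\kappa(R\widetilde Q_{i_*}^{-1}R^\top)^{-1}$. Hence $\Lambda>\kappa\eta\ell$, and Theorem 3.5(iii) applies.

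The last two results concern the rank condition and are not used to prove the theorems. The first verifies it under a conditional small-ball property of the kind used by Simchowitz et al. (2018).

**Proposition 3.9.** *Let $\log N=o(T)$. Assumption 3.3 holds if, for a fixed integer $L\ge1$, one of the following holds for all $i,t$.*

*(a) Almost surely, for every affine hyperplane $H\subset\mathbb R^{2K}$, the conditional law of $z_{i,t+L}$ given $\mathcal F_{i,t-1}$ puts mass at least $p$ on $\{z:\operatorname{dist}(z,H)\ge s\}$. Here $p,s>0$ are constants.*

*(b) $z_{i,t+L}$ is the sum of an $\mathcal F_{i,t-1}$-measurable vector and a vector $e$ independent of $\mathcal F_{i,t-1}$, with $\mathbb Ee=0$, $\operatorname{Cov}(e)\succeq cI$ and $\mathbb E\|e\|^4\le C$.*

With $K=L=1$, case (b) includes first-order autoregressive panels of the kind simulated by GY.

**Proposition 3.10** (The rank condition cannot be omitted)**.** *There is a panel satisfying (1), $H_0$ and GY's Assumptions 3.1–3.4, with $K=1$, such that $\mathbb P(J_{PE}>0)\to1$ along $(N,T)=(m^3,16^m)$, $m\to\infty$. Its units are independent copies of one stationary ergodic process with standard Gaussian innovations, bounded $x_{i,t}$ and positive definite $\operatorname{Cov}(z_{i,t})$. All its Wald statistics are almost surely well defined.*

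Here $\log N=o(T^{1/7})$, so GY Theorem 3.8(ii) fails as printed. With any nonnegative baseline, the Type I error tends to one. It is known that adaptively chosen regressors can inflate the squared projected noise to order $\log T$; see Chen et al. (2026) and the references there. Our example produces this effect within a fixed stationary law.

## 4. Discussion

The threshold exceeds the noise level by a diverging factor, so only the order of the noise matters. This is why no limit law is needed. We make no claim about GY's distributional approximation (their Proposition 3.5), which our proof bypasses.

GY leave cross-sectional dependence and nonstationarity for future work. Under Assumptions 3.1–3.3, neither affects the conclusions about the PE component. The validity of the baseline test in those settings is a separate question.

## Impact Statement

This work is theoretical. It clarifies the conditions under which an existing test controls false rejections.

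# Appendices

Appendix A contains the entire proof of Theorems 3.5–3.7. Appendix B proves the two propositions on the rank condition.

## A. Technical Lemmas and Proofs

By (1), $\epsilon_{i,t}$ is $\mathcal F_{i,t}$-measurable, so the innovations of each unit are independent over time. We use two standard consequences of Assumption 3.1: the sub-Gaussian moment generating function bound, and Bernstein's inequality for the independent sub-exponential variables $\epsilon_{i,t}^2-\sigma_i^2$ (Vershynin, 2018, Proposition 2.5.2 and Corollary 2.8.3). They give constants $v,c'>0$, depending only on $K_\epsilon$, such that

$$\mathbb Ee^{s\epsilon_{i,t}}\le e^{v^2s^2/2}\qquad(s\in\mathbb R),\tag{A.1}$$

$$\mathbb P\big(\big|T^{-1}\|\epsilon_i\|^2-\sigma_i^2\big|>u\big)\le2e^{-c'Tu^2}\qquad(0<u\le1).\tag{A.2}$$

### A.1. Lemma

**Lemma A.1.** *Under Assumptions 3.1–3.3, $\max_{i\in[N]}\|\Pi_i\epsilon_i\|^2=O_p(\log N)$.*

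*Proof.* Let $N\ge2$. Fix $i$ and drop it from the notation. Put

$$G=\frac{D^\top D}{T},\qquad S=\frac{D^\top\epsilon}{v\sqrt T},\qquad\mathcal E=\{\det G\ge N^{-A},\ \operatorname{tr}G\le N^2\}.$$

On $\mathcal E$, every eigenvalue of $G$ is at most $N^2$, and hence at least $\rho:=N^{-A-2(d-1)}$. Also $\|\Pi\epsilon\|^2=v^2S^\top G^{-1}S$ on $\mathcal E$.

Fix $\theta\in\mathbb R^d$. Since $w_t$ is $\mathcal F_{t-1}$-measurable, we may apply (A.1) conditionally on $\mathcal F_{t-1}$ with $s=\theta^\top w_t/(v\sqrt T)$. Doing so for $t=T,\dots,1$ gives

$$\mathbb E\exp\big(\theta^\top S-\tfrac12\theta^\top G\theta\big)\le1.$$

Average over $\theta\sim\mathcal N(0,\rho^{-1}I_d)$. By Tonelli's theorem and completion of the square,

$$\mathbb E\Big[\det(I+G/\rho)^{-1/2}\exp\big(\tfrac12S^\top(G+\rho I)^{-1}S\big)\Big]\le1.$$

On $\mathcal E$ we have $G+\rho I\preceq2G$ and $\det(I+G/\rho)\le(2N^2/\rho)^d\le N^{2b}$, where $b=d(A+2d+1)/2$. Therefore

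$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\big(\|\Pi\epsilon\|^2/(4v^2)\big)\Big]\le N^b.$$

By Markov's inequality, $\mathbb P\big(\mathcal E,\ \|\Pi\epsilon\|^2>4v^2(b+2)\log N\big)\le N^{-2}$.

The Schur complement formula gives $\det G=\det Q$. Assumption 3.2 and Markov's inequality give $\mathbb P(\operatorname{tr}G>N^2)\le(1+C)N^{-2}$. A union bound over the units now yields

$$\mathbb P\Big(\max_i\|\Pi_i\epsilon_i\|^2>4v^2(b+2)\log N\Big)\le\frac{2+C}{N}+\mathbb P\Big(\min_i\det Q_i<N^{-A}\Big)\to0.\qquad\square$$

### A.2. Proof of Proposition 3.4

Since $\log N=o(T)$, (A.2) and a union bound give $\max_i|T^{-1}\|\epsilon_i\|^2-\sigma_i^2|=o_p(1)$. Moreover,

$$(T-d)\hat\sigma_i^2=\|\epsilon_i\|^2-\|\Pi_i\epsilon_i\|^2.$$

Lemma A.1 and $c\le\sigma_i^2\le K_\epsilon^2$ therefore imply

$$\max_i|\hat\sigma_i/\sigma_i-1|=o_p(1).\tag{A.3}$$

We may thus work on the event, of probability tending to one, that every $Q_i$ is invertible and every $\hat\sigma_i$ is positive. Let $X_i$ be the $T\times K$ matrix of residuals from regressing the lags of $x$ on the intercept and the lags of $y$. The partitioned regression formulas are

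$$X_i^\top X_i=T(RQ_i^{-1}R^\top)^{-1},\qquad\hat\beta_i-\beta_i=(X_i^\top X_i)^{-1}X_i^\top\epsilon_i.$$

The first gives $\hat\sigma_i\sqrt{W_i}=\|X_i\hat\beta_i\|$ and $\sigma_i\sqrt{\lambda_i}=\|X_i\beta_i\|$. The second says that $X_i(\hat\beta_i-\beta_i)$ is the projection of $\epsilon_i$ onto the column space of $X_i$, which lies in that of $D_i$. By the triangle inequality,

$$\Big|\frac{\hat\sigma_i}{\sigma_i}\sqrt{W_i}-\sqrt{\lambda_i}\Big|\le\frac{\|\Pi_i\epsilon_i\|}{\sigma_i}.$$

Lemma A.1 now gives $\max_i(\hat\sigma_i/\sigma_i)\sqrt{W_i}=\sqrt\Lambda+O_p(\sqrt{\log N})$. By (A.3), the left side equals $(1+o_p(1))\sqrt{M_{Wald}}$. This proves (3). $\square$

### A.3. Proof of Theorem 3.5

Part (i) holds by definition. Since $\log N=o(\ell)$, equations (3) and (2) give

$$\sqrt{M_{Wald}/\ell}=(1+o_p(1))\sqrt{\Lambda/\ell}+o_p(1),\qquad\sqrt{\delta_{N,T}/\ell}\to\sqrt2.$$

On $\{\Lambda>\eta\ell\}$, the first quantity is at least $\sqrt\eta-o_p(1)$. For $\eta>2$, it follows that $\mathbb P(\Lambda>\eta\ell,\ M_{Wald}\le\delta_{N,T})\to0$, which is (iii).

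On $\{\Lambda\le\eta\ell\}$, it is at most $\sqrt\eta+o_p(1)$, which gives (iv). Under $H_0$ we have $\Lambda=0$, so (ii) is a case of (iv). $\square$

### A.4. Proofs of Theorems 3.6 and 3.7

The two statistics agree when $J_{PE}=0$. The supremum in Theorem 3.6 is therefore at most $\mathbb P_{H_0}(J_{PE}>0)$, which tends to zero. Taking $B=[q,\infty)$ gives Theorem 3.7(i). Part (ii) follows from $J_{PE}\ge0$.

For (iii), Theorem 3.5(iii) gives $T_{PE}\ge\sqrt N(\delta_{N,T}-O_p(1))$ with probability tending to one. This lower bound diverges in probability because $\delta_{N,T}\to\infty$. $\square$

## B. Supplemental Details of the Rank Condition

### B.1. Proof of Proposition 3.9

Assume (a) and fix $i$. From the times $L,2L,3L,\dots$ in $[T]$, form $n=\lfloor T/(Ld)\rfloor$ consecutive groups of $d$ times. Call a group *good* if each of its points $z_{i,t}$ after the first is at distance at least $s$ from the affine hull of its predecessors in the group.

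Each such hull lies in a hyperplane. Given the earlier groups, a group is therefore good with probability at least $p_0=p^{2K}$, and the number of good groups stochastically dominates a $\operatorname{Binomial}(n,p_0)$ variable. By Hoeffding's inequality, every unit has at least $np_0/2$ good groups, except with probability at most $Ne^{-np_0^2/2}\to0$.

For a good group, the determinant of the $d\times d$ matrix with rows $w_{i,t}^\top$ equals, up to sign, the product of those $2K$ distances. The sum of $w_{i,t}w_{i,t}^\top$ over the group thus has determinant at least $s^{4K}$. Minkowski's determinant inequality states that $\det(\cdot)^{1/d}$ is superadditive on positive semidefinite $d\times d$ matrices. Hence

$$(\det Q_i)^{1/d}=\frac1T\det(D_i^\top D_i)^{1/d}\ge\frac{np_0}{2T}\,s^{4K/d}.$$

The right side tends to a positive constant, so Assumption 3.3 holds.

Now assume (b). Given $\mathcal F_{i,t-1}$, the signed distance to a hyperplane has the form $V=u^\top e+a$, with $\|u\|=1$ and $a\in\mathbb R$. We have $\mathbb EV^2\ge c+a^2$ and $\mathbb EV^4\le8(C+a^4)$. The Paley–Zygmund inequality gives

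$$\mathbb P(V^2\ge c/2)\ge\frac{(\mathbb EV^2)^2}{4\,\mathbb EV^4}\ge\frac{\min\{1,c^2/C\}}{32}.$$

So (a) holds. $\square$

### B.2. Proof of Proposition 3.10

The covariate will grow geometrically until it meets a run of positive innovations, and then drop. That run then dominates the regression. We construct one unit and take independent copies.

**Construction.** Let $T_m=16^m$. Define a Markov chain, the *clock*, on the states $(m,r)$ with $m\ge1$ and $1\le r\le2T_m$. It moves from $(m,r)$ to $(m,r+1)$ until $r=2T_m$. It then begins a new *cycle* at $(m',1)$, with probability proportional to $1/(m'^2T_{m'})$.

The chain is irreducible. Its stationary law gives the state $(m,r)$ mass $c_0/(m^2T_m)$, where $c_0=3/\pi^2$. Run it in stationarity for $t\in\mathbb Z$. Independently of the clock and of each other, take i.i.d. sequences $\epsilon_t\sim\mathcal N(0,1)$ and $\xi_t\sim\mathcal U[1,2]$.

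In a cycle of type $m$, put $n=8^m$ and note that $nm\le T_m/2$. Divide the positions $T_m/2+1,\dots,T_m/2+nm$ into $n$ consecutive blocks of length $m$. A block *succeeds* if $\epsilon_t\ge1$ at all of its times. Throughout the cycle, set

$$a_t=\begin{cases}T_m^{\,j-n},&\text{if $t$ is in block $j$ and no earlier block of the cycle succeeded},\\T_m^{-n},&\text{otherwise}.\end{cases}$$

Finally, let $y_t=\epsilon_t$ and $x_{t-1}=a_t\xi_t-\mathbb E(a_t\xi_t)$.

**The assumptions hold.** Model (1) holds with all coefficients zero. The amplitude $a_t$ depends only on the clock and on innovations before time $t$, so $\epsilon_t$ is independent of $\mathcal F_{t-1}$. The product of an ergodic process and an independent i.i.d. process is ergodic. As a time-invariant function of this product, $(y_t,x_t)$ is stationary and ergodic.

Since $|x_t|\le2$, the vector $z_t$ is centered and sub-Gaussian. Given the clock and all the innovations, the $x_t$ are independent and have densities. It follows that $\operatorname{Cov}(z_t)$ is positive definite. It also follows, for $T\ge4$, that almost surely $D$ has full rank and $\hat\sigma>0$.

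**One unit.** Let $T=T_m$. Let $\mathcal B_m$ be the event that the clock at time 1 is in a state $(m,r)$ with $r\le T/2$. Then $\mathbb P(\mathcal B_m)=c_0/(2m^2)$. On this event, the times $1,\dots,T$ lie in one cycle and include all its blocks. Because $\mathbb P(\epsilon_t\ge1)>1/8$, some block succeeds with conditional probability at least $1-(1-8^{-m})^{8^m}\ge1-e^{-1}$.

Let $\Pi^0$ be the projection onto the intercept and the lag of $y$. The Gram matrix of these two regressors, divided by $T$, tends in probability to $I_2$. The sums $T^{-1/2}\sum_t\epsilon_t$ and $T^{-1/2}\sum_t\epsilon_{t-1}\epsilon_t$ have second moment one. Hence $\|\Pi^0\epsilon\|^2=O_p(1)$. Together with the law of large numbers, this shows that with probability tending to one as $m\to\infty$,

$$\|\Pi^0\epsilon\|^2\le\frac m{10},\qquad\sum_{t=1}^T|\epsilon_t|\le T,\qquad\|\epsilon\|^2\le2(T-3).\tag{B.1}$$

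These events are independent of the clock. So for large $m$, with conditional probability at least $1/2$ given $\mathcal B_m$, some block succeeds and (B.1) holds.

In that case, let $j$ be the first successful block and put $h_t=T^{n-j}a_t\xi_t$ for $t\in[T]$. The vector $h$ lies in the column space of $D$. Its entries lie in $[1,2]$ on block $j$ and in $(0,2/T]$ elsewhere. Thus $h^\top\epsilon\ge m-2$ and $\|h\|^2\le4m+1$. For large $m$,

$$\|\Pi\epsilon\|^2\ge\frac{(h^\top\epsilon)^2}{\|h\|^2}\ge\frac m5.$$

Since $\hat\sigma^2\le2$ by (B.1),

$$W=\frac{\|\Pi\epsilon\|^2-\|\Pi^0\epsilon\|^2}{\hat\sigma^2}\ge\frac m{20}.$$

Therefore $\mathbb P(W\ge m/20)\ge c_0/(4m^2)$ for large $m$.

**The panel.** With $N=m^3$ independent units,

$$\mathbb P(M_{Wald}<m/20)\le\Big(1-\frac{c_0}{4m^2}\Big)^{m^3}\to0.$$

By (2), $\delta_{N,T}=O(\log^2m)=o(m)$. Hence $\mathbb P(J_{PE}\ge\sqrt N\,m/20)\to1$, although $H_0$ holds. $\square$
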